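\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\Ix}{\mathcal I_x}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The maximum principle for drifts of bounded variation]{The Stochastic Maximum Principle for Drifts of Bounded Variation: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic maximum principle; first variation; local time; weak compactness}
\subjclass[2020]{93E20, 49K45, 60H10, 60J55}

\begin{abstract}
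We give a short proof of the necessary maximum principle of Bogso, Likibi Pellat, Kuissi Kamdem and Menoukeu Pamen, under their hypotheses and with one correction. The state is scalar, the noise is additive and nondegenerate, and the drift is $b_1(t,x)+b_2(x)b_3(t,a)$, with $b_1$ bounded and measurable, $b_2$ of bounded variation, and $b_3$ bounded with a bounded continuous derivative in $a$. Multiplied by the first variation, the optimality condition becomes linear in that process, so weak compactness suffices to pass to the limit from smooth drifts. The correction is that the optimal control may have to be redefined on a $\PP\otimes\mathrm dt$-null set before it enters the local time formula for the adjoint. An example shows that the principle is false without this step. No redefinition is needed if $b_2$ is absolutely continuous, or if $b_3$ evaluated along the control has one-sided limits in time.
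\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the scalar controlled equation
\begin{equation}\label{sde}
X^{\alpha,x}_t=x+\int_0^t b(u,X^{\alpha,x}_u,\alpha_u)\dd u+\sigma\cdot B_t,
\qquad b(t,x,a)=b_1(t,x)+b_2(x)b_3(t,a),
\end{equation}
where $B$ is a $d$-dimensional Brownian motion, $\sigma\in\R^d\setminus\{0\}$, $b_1$ is bounded and measurable, and $b_2$ has bounded variation. The control takes values in a closed convex set and is chosen to minimise
\begin{equation}\label{cost}
J(\alpha)=\E\Big[\int_0^T f(t,X^{\alpha,x}_t,\alpha_t)\dd t+g(X^{\alpha,x}_T)\Big].
\end{equation}

In the classical stochastic maximum principle (SMP), see \cite{Kush,Peng}, the adjoint equation contains $\partial_xb$. Mezerdi \cite{Mez} treated Lipschitz drifts by smoothing and Ekeland's variational principle. Menoukeu-Pamen and Tangpi \cite{MT} carried this scheme to drifts with a bounded measurable part that does not depend on the control. They expressed the adjoint through the first variation of the state, and the latter through an integral against local time. Kameh et al.\ \cite{KBMS} study jump diffusions, again with an uncontrolled discontinuous term.

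The work closest to ours is that of Bogso, Likibi Pellat, Kuissi Kamdem and Menoukeu Pamen \cite{BLKM}. Their main result, Theorem 3.2, is a necessary SMP for \eqref{sde}--\eqref{cost}. Their argument constructs the state by a compactness criterion from Malliavin calculus and obtains uniform estimates from the Garsia--Rodemich--Rumsey inequality. It then relies, following \cite{MT}, on strong convergence of the approximating first variations and adjoint processes.

We keep the smoothing and Ekeland's principle and use none of these three tools. The main observation is the following. Let $\Phi_t$ be the first variation, $Y$ the adjoint and $H=f+by$ the Hamiltonian. Then
\begin{equation}\label{idea}
\Phi_t\,\partial_aH=\Phi_t\,\partial_af+\partial_ab\;\E\Big[\Phi_Tg'(X_T)+\int_t^T\Phi_s\,\partial_xf\dd s\Bigm|\F_t\Big].
\end{equation}
The left side has the sign of $\partial_aH$, and the right side is \emph{linear} in $\Phi$. A weakly convergent subsequence of the approximating first variations is therefore enough, and no approximating adjoint is needed. Existence, uniqueness and uniform approximation of the state all come from one variation of constants formula. They hold for every progressive control, without the Malliavin and time regularity required in \cite[Assumption 4.1]{BLKM}.

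One point in the statement of \cite[Theorem 3.2]{BLKM} has to be corrected. Its formula for $\Phi$ integrates $b_3(t,\alpha_t)$ against local time. This integral is constructed in \cite[Proposition 5.2]{BLKM} when $b_3(t,\alpha_t)$ is continuous in $t$, and in that case we prove the theorem as it stands. For a general control the integral depends on values taken on a $\PP\otimes\mathrm dt$-null set. We prove that every optimal control satisfies the SMP once these values are suitably chosen, and we show by an example that other choices can fail. We do not discuss the sufficient SMP or the Malliavin differentiability results of \cite{BLKM}.

Several ingredients are borrowed. The exponential estimate in Lemma \ref{lem:est} is a form of Davie's \cite{Davie}. We prove it by time reversal as Shaposhnikov does \cite{Sha}, using an identity from \cite{FPS,Eis}. Linearising along the segment between two solutions and applying Girsanov's theorem there is taken from \cite{MT}. Dominating the derivative of the smoothed $b_2$ by that of a bounded increasing function is taken from \cite{BLKM}.

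Section \ref{s:set} introduces the example and the control problem, and Section \ref{s:smp} states the SMP. Section \ref{s:sde} states the results on the state equation, and Section \ref{s:lt} treats the local time integrals. Section \ref{s:ex} returns to the example. The main proofs are in Section \ref{s:proofs}, and the Appendix proves the Brownian estimate.

\section{A motivating example and the control problem}\label{s:set}

\subsection{Setting and notation}
Let $(\F_t)_{t\le T}$ be the completed filtration of $B$. Local time is normalised as the occupation density with respect to $\mathrm du$, as in \cite[Lemma 5.5]{BLKM}. All statements are then invariant under division of the state by $|\sigma|$. We therefore assume $|\sigma|=1$, so that $W=\sigma\cdot B$ is a standard Brownian motion. We write $\|Z\|_*=\sup_{t\le T}|Z_t|$, and $\|\cdot\|_\infty$ for the supremum over all variables, including $\omega$. We say that $Z^n\to Z$ u.c.p.\ if $\|Z^n-Z\|_*\to0$ in probability.

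Put $\kappa=\|b_1\|_\infty+\|b_2\|_\infty\|b_3\|_\infty$. Let $\Ix$ be the set of processes
\[
Z_t=x+\int_0^t\mu_u\dd u+W_t,\qquad \mu\text{ progressive},\quad|\mu|\le\kappa .
\]
Equivalently, $Z$ is adapted, $Z_0=x$, and $Z-W$ is $\kappa$-Lipschitz. Hence $\Ix$ is convex and closed under u.c.p.\ limits. By Girsanov's theorem, $Z-x$ is a Brownian motion under an equivalent measure $\mathbb Q$ with $\E_{\mathbb Q}[(\mathrm d\PP/\mathrm d\mathbb Q)^2]\le e^{\kappa^2T}$. Thus, for every measurable path functional $F\ge0$,
\begin{equation}\label{gir}
\E[F(Z)]\le e^{\kappa^2T/2}\,\E[F(x+W)^2]^{1/2}.
\end{equation}
It also follows that $Z$ spends zero time in any Lebesgue null set, and has a jointly continuous local time $L^Z(t,z)$ with compact support. The measure $\mathrm d_uL^Z(u,z)$ is carried by $\{u:Z_u=z\}$; see \cite[Chapter VI]{RY}.

\subsection{Motivating example}\label{ss:ex}
Let controls take values in $[-2,2]$, and consider
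\begin{equation}\label{ex}
\mathrm dX_t=\big(\tfrac34-\alpha_t\big)\one_{\{X_t>0\}}\dd t+\mathrm dW_t,\quad X_0=0,
\qquad J(\alpha)=\E\Big[\int_0^T\tfrac14\alpha_t^4\dd t+X_T\Big].
\end{equation}
Then
\[
J(\alpha)=\E\int_0^T\Big(\tfrac14\alpha_t^4+\big(\tfrac34-\alpha_t\big)\one_{\{X_t>0\}}\Big)\dd t .
\]
The integrand is nonnegative and vanishes exactly when $\alpha_t=\one_{\{X_t>0\}}$. The optimal control thus switches at the level where the drift jumps. Its values on $\{X_t=0\}$ affect neither the state nor the cost, yet they are the only values seen by the local time at $0$.

\subsection{General formulation}
Let $\A\subseteq\R$ be nonempty, closed and convex. A \emph{control} is a progressive $\A$-valued process. It is \emph{admissible}, written $\alpha\in\mathcal A$, if \eqref{sde} has a unique strong solution and $\E\|\alpha\|_*^4<\infty$. It is \emph{optimal} if it minimises $J$ over $\mathcal A$ for the given $x$. A \emph{representative} of $\alpha$ is a control equal to $\alpha$ $\PP\otimes\mathrm dt$-a.e. All representatives have the same state and the same cost.

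\begin{assum}\label{a:cost}
The functions $f$ and $g$ are continuously differentiable, and
\[
|f|+|\partial_xf|+|\partial_af|\le C(1+|x|^2+|a|^2),\qquad |g|+|g'|\le C(1+|x|^2).
\]
\end{assum}

\section{The maximum principle for irregular drift}\label{s:smp}

\begin{assum}\label{a:drift}
The function $b_1$ is bounded and Borel. The function $b_2$ has bounded variation on $\R$. The function $b_3$ is bounded, Borel and continuously differentiable in $a$, with $\partial_ab_3$ bounded.
\end{assum}

These two assumptions are those of \cite[Theorem 3.2]{BLKM}. Let $m$ be the distributional derivative of $b_2$, a finite signed measure. If $L$ is the local time of $X^{\alpha,x}$, set
\begin{equation}\label{ltint}
\begin{split}
\int_t^s\!\!\int_\R b(u,z,\alpha_u)L(\mathrm du,\mathrm dz)
={}&\int_t^s\!\!\int_\R b_1(u,z)L(\mathrm du,\mathrm dz)\\
&-\int_\R\Big(\int_t^sb_3(u,\alpha_u)\dd_uL(u,z)\Big)m(\mathrm dz).
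\end{split}
\end{equation}
The first term is Eisenbaum's integral \cite{Eis}, recalled in Section \ref{s:lt}. The second is formula (5.1) of \cite{BLKM}, which makes sense for any control as a Lebesgue--Stieltjes integral. Define
\begin{equation}\label{phi}
\Phi^{\alpha,x}_{t,s}=\exp\Big(-\int_t^s\!\!\int_\R b(u,z,\alpha_u)L(\mathrm du,\mathrm dz)\Big),\qquad 0\le t\le s\le T,
\end{equation}
and $H(t,x,y,a)=f(t,x,a)+b(t,x,a)y$.

\begin{thm}[Necessary SMP]\label{main}
Let Assumptions \ref{a:cost} and \ref{a:drift} hold.
\begin{enumerate}
\item[(i)] For every control $\alpha$ and every $x$, equation \eqref{sde} has a unique strong solution. Its first variation exists in the Sobolev sense, and $\partial_xX^{\alpha,x}_t=\Phi^{\alpha,x}_{0,t}$.
\item[(ii)] Every optimal control has an admissible representative $\hat\alpha$ such that, with $X=X^{\hat\alpha,x}$ and
\begin{equation}\label{adj}
Y_t=\E\Big[\Phi^{\hat\alpha,x}_{t,T}\,g'(X_T)+\int_t^T\Phi^{\hat\alpha,x}_{t,s}\,\partial_xf(s,X_s,\hat\alpha_s)\dd s\Bigm|\F_t\Big],
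\end{equation}
we have, for every $\beta\in\mathcal A$,
\begin{equation}\label{smp}
\partial_aH(t,X_t,Y_t,\hat\alpha_t)(\beta_t-\hat\alpha_t)\ge0\qquad\PP\otimes\mathrm dt\text{-a.e.}
\end{equation}
\item[(iii)] An optimal control $\hat\alpha$ satisfies \eqref{smp} without any change of representative if $b_2$ is absolutely continuous, or if almost every path of $b_3(t,\hat\alpha_t)$ has one-sided limits everywhere.
\end{enumerate}
\end{thm}

Part (iii) covers continuous paths and paths of bounded variation, which are the cases considered in \cite[Proposition 5.2 and Assumption 4.1]{BLKM}.

\begin{proof}[Idea of the proof]
Ekeland's principle, applied in the uniform norm, gives an approximate optimality condition for the smoothed problem. We test it in a direction proportional to the first variation. This produces the linear expression \eqref{idea}, in which we take a weak limit. The details are in Subsection \ref{ss:main}.
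\end{proof}

\section{The state equation: existence, uniqueness and first variation}\label{s:sde}

Assumption \ref{a:drift} is in force from now on. Let $\rho$ be a smooth, even, compactly supported probability density and $\rho_n(z)=n\rho(nz)$. Denote by $b_{1,n}$, $b_{2,n}$ and $b_n=b_{1,n}+b_{2,n}b_3$ the convolutions with $\rho_n$ in the space variable. With $b_n$ in place of $b$, equation \eqref{sde} is, path by path, an ordinary differential equation with Lipschitz right side. Its solution $X^{n,\alpha,x}$ belongs to $\Ix$ and is $C^1$ in $x$, with derivative
\[
\Phi^{n,\alpha,x}_t=\exp\int_0^t\partial_xb_n(u,X^{n,\alpha,x}_u,\alpha_u)\dd u .
\]
We omit superscripts that are fixed. The following three propositions are proved in Subsection \ref{ss:sde}.

\begin{prop}\label{p:wp}
Equation \eqref{sde} has a unique strong solution for every control. For each $x$ there are numbers $\varepsilon_n\to0$ such that, for all controls $\alpha,\alpha'$,
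\begin{equation}\label{stab}
\E\|X^{n,\alpha}-X^{\alpha'}\|_*^2\le C\big(\varepsilon_n+\|\alpha-\alpha'\|_\infty\big)^{1/2}.
\end{equation}
Moreover, $\sup_{n,\alpha,x}\E\|\Phi^{n,\alpha,x}\|_*^p<\infty$ for every $p\ge1$.
\end{prop}

\begin{prop}\label{p:sob}
For every control $\alpha$ and $p\ge1$ we have $\sup_x\E\sup_{t\le s}|\Phi^{\alpha,x}_{t,s}|^p<\infty$. For $x<y$ and $t\le T$,
\begin{equation}\label{ftc}
X^{\alpha,y}_t-X^{\alpha,x}_t=\int_x^y\Phi^{\alpha,z}_{0,t}\dd z\qquad\text{a.s.}
\end{equation}
In particular, $x\mapsto X^{\alpha,x}_t$ has a modification in $L^2(\Omega;W^{1,p}(\R,w))$ whenever $p\ge2$ and the weight $w>0$ satisfies $\int(1+|x|^p)w(x)\dd x<\infty$.
\end{prop}

The same proof applies to the equation started at any later time.

Let $\HH=L^2(\Omega\times[0,T],\PP\otimes(\mathrm dt+\delta_T))$, where $\delta_T$ is the unit mass at $T$.

\begin{prop}\label{p:weak}
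Let $\alpha\in\mathcal A$, and let $\alpha^n$ be controls with $\|\alpha^n-\alpha\|_\infty\to0$. Then $\alpha$ has an admissible representative $\alpha^*$ such that a subsequence of $\Phi^{n,\alpha^n}$ converges weakly in $\HH$ to $\Phi^{\alpha^*}_{0,\cdot}$. If $b_2$ is absolutely continuous, or if almost every path of $b_3(t,\alpha_t)$ has one-sided limits everywhere, one can take $\alpha^*=\alpha$.
\end{prop}

\section{Integration with respect to local time}\label{s:lt}

Call a bounded Borel function $h(u,z)$ \emph{regular} if it is $C^1$ in $z$ with $\partial_zh$ bounded. For regular $h$ and $Z\in\Ix$, put
\[
I_t(h,Z)=\int_0^t\partial_zh(u,Z_u)\dd u .
\]
For any bounded Borel $h$, put
\[
N_x(h)=\Big(\int_0^T\E|h(u,x+W_u)|^4\,\frac{\mathrm du}{\sqrt u}\Big)^{1/4}.
\]
This is the $L^4$ norm of a finite measure equivalent to Lebesgue measure on $[0,T]\times\R$. By \eqref{gir},
\begin{equation}\label{kry}
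\E\int_0^T|h(u,Z_u)|\dd u\le CN_x(h).
\end{equation}

\begin{lemm}\label{lem:est}
For regular $h$, $Z\in\Ix$ and $p\ge0$,
\begin{equation}\label{est}
\E\|I(h,Z)\|_*\le CN_x(h),\qquad \E\exp\big(p\|I(h,Z)\|_*\big)\le C'.
\end{equation}
Here $C$ depends only on $\kappa$ and $T$, and $C'$ only on $\kappa$, $T$ and an upper bound for $p\|h\|_\infty$.
\end{lemm}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Since $C_c^\infty(\R^2)$ is dense for $N_x$, the linear map $I(\cdot,Z)$ extends to all bounded Borel $h$, and the first bound in \eqref{est} persists. The integral of \cite{Eis} is
\[
\int_0^t\!\!\int_\R h(u,z)L^Z(\mathrm du,\mathrm dz)=-I_t(h,Z).
\]
For a finite signed measure $\nu$, let $K^\nu_t=\int_\R L^Z(t,z)\nu(\mathrm dz)$. With $Z=X^\alpha$, definition \eqref{phi} becomes
\begin{equation}\label{phi2}
\Phi^\alpha_{0,t}=\exp\Big(I_t(b_1,X^\alpha)+\int_0^tb_3(u,\alpha_u)\dd K^m_u\Big),\qquad \Phi^\alpha_{t,s}=\Phi^\alpha_{0,s}/\Phi^\alpha_{0,t}.
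\end{equation}
Because $\mathrm d_uL^Z(u,z)$ is carried by $\{Z_u=z\}$, we have $\mathrm dK^{\phi\nu}_u=\phi(Z_u)\dd K^\nu_u$ for bounded Borel $\phi$. In particular $|\mathrm dK^\nu|=\mathrm dK^{|\nu|}$, and if $\nu$ is carried by a Borel set $\mathcal N$, then $\mathrm dK^\nu$ is carried by $\{u:Z_u\in\mathcal N\}$.

\begin{lemm}\label{lem:conv}
Let $Z^n,Z\in\Ix$ and $Z^n\to Z$ u.c.p.
\begin{enumerate}
\item[(a)] If the Borel functions $h_n,h$ are uniformly bounded and $h_n\to h$ a.e., then $I(h_n,Z^n)\to I(h,Z)$ u.c.p., and $h_n(u,Z^n_u)\to h(u,Z_u)$ in $L^1(\PP\otimes\mathrm du)$.
\item[(b)] Let $\nu$ be a finite signed measure, $K^{\nu,n}_t=\int_0^t(\nu*\rho_n)(Z^n_u)\dd u$, and let $\psi$ be a bounded measurable process. Then
\[
\int_0^\cdot\psi_u\dd K^{\nu,n}_u\longrightarrow\int_0^\cdot\psi_u\dd K^\nu_u\qquad\text{u.c.p.}
\]
in each of the following cases: \textup{(1)} almost every path of $\psi$ has one-sided limits everywhere; \textup{(2)} $\psi$ is deterministic; \textup{(3)} $\nu$ is absolutely continuous.
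\end{enumerate}
\end{lemm}

\begin{proof}
(a) Both claims are clear when $h_n=h=\phi\in C_c^\infty(\R^2)$. By \eqref{kry} and \eqref{est}, replacing $h_n$ and $h$ by $\phi$ causes an expected error of at most $CN_x(h_n-\phi)+CN_x(h-\phi)$. This tends to $2CN_x(h-\phi)$, which can be made arbitrarily small.

(b) Let $F(z)=\nu((-\infty,z])$ and $F_n=F*\rho_n$. By (a), $K^{\nu,n}=I(F_n,Z^n)\to I(F,Z)$. To identify the limit, take $Z^n=Z$. The occupation formula and the continuity of $L^Z$ give
\[
I_t(F_n,Z)=\int_\R\big(L^Z(t,\cdot)*\rho_n\big)\dd\nu\longrightarrow K^\nu_t .
\]
Thus $K^{\nu,n}\to K^\nu=I(F,Z)$ u.c.p., and likewise for $|\nu|$. The total variation of $K^{\nu,n}$ is at most $K^{|\nu|,n}_T$. Case (1) follows by passing to a.s.\ convergent subsequences and approximating each path of $\psi$ uniformly by step functions.

In case (2), part (a) gives $\int_0^\cdot\psi\dd K^{\nu,n}=I(\psi F_n,Z^n)\to I(\psi F,Z)$. The identity $I(\psi F,Z)=\int_0^\cdot\psi\dd K^\nu$ holds for continuous $\psi$ by case (1). It is preserved by bounded pointwise limits, so it holds for all bounded Borel $\psi$.

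In case (3), write $\nu=k\dd z$, so that $\mathrm dK^\nu_u=k(Z_u)\dd u$. Tanaka's formula gives $\E L^Z(T,z)\le\sqrt T+2\kappa T$. Hence $\E\int_0^T|\phi(Z_u)|\dd u\le C\|\phi\|_{L^1(\R)}$, uniformly on $\Ix$. The argument for (a), with this norm in place of $N_x$, shows that $(k*\rho_n)(Z^n_u)\to k(Z_u)$ in $L^1(\PP\otimes\mathrm du)$.
\end{proof}

\section{Application to the motivating example}\label{s:ex}

Problem \eqref{ex} satisfies our assumptions, with $b_1=\frac34\one_{(0,\infty)}$, $b_2=-\one_{(0,\infty)}$, $g(x)=x$, and with $b_3=a$ and $f=a^4/4$ cut off smoothly outside $[-3,3]$. Let $X$ be the state for the constant control $1$, and let $L_t=L^X(t,0)$. For $\gamma\in[-2,2]$, the controls
\[
\alpha^\gamma_t=\one_{\{X_t>0\}}+\gamma\one_{\{X_t=0\}}
\]
are representatives of one another and have state $X$. They are optimal by Subsection \ref{ss:ex}.

\begin{prop}\label{p:ex}
The control $\alpha^\gamma$ satisfies \eqref{smp} if and only if $\gamma=3/4$. If the integral in \eqref{phi} is instead read as a limit of Riemann sums, as in \cite[Definition 5.1]{BLKM}, then for every representative of $\alpha^0$ either the limit does not exist or \eqref{smp} fails.
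\end{prop}

\begin{proof}
By \eqref{phi2},
\[
Y_t=\E\big[e^{(3/4-\gamma)(L_T-L_t)}\bigm|\F_t\big].
\]
For $t<T$ we have $\PP(L_T>L_t\mid\F_t)>0$ a.s., so $Y_t-1$ has the sign of $3/4-\gamma$. Almost everywhere, $\alpha^\gamma$ lies in the interior of $[-2,2]$ and $\partial_aH=(1-Y_t)\one_{\{X_t>0\}}$. This proves the first claim.

The Riemann sums in question multiply $b(s_j,z_i,\alpha_{s_j})$ by the increment of $L^X$ over $[s_j,s_{j+1}]\times[z_i,z_{i+1}]$. Refining the space grid first reduces the sum over $[0,t]\times\R$ to
\[
-\sum_j\big(\tfrac34-\alpha_{s_j}\big)\Delta_j,\qquad \Delta_j=L_{s_{j+1}}-L_{s_j}.
\]
For any representative, and for a.e.\ $s$, we have $\alpha_s=\frac12(1+\sgn X_s)$ a.s. Choose the interior grid points among these times; the term $j=0$ tends to zero with the mesh. Under $\mathbb Q$ the variables $\sgn(X_{s_j})\Delta_j$ are orthogonal. Indeed, for $i<j$, reflecting $X$ at its first zero after $s_i$ reverses the sign of the product of the $i$th and $j$th variables. Also $\E_{\mathbb Q}\sum_j\Delta_j^2\le\E_{\mathbb Q}[L_T\max_j\Delta_j]\to0$. The only possible limit of the sums is therefore $-\frac14L_t$. This gives the same adjoint as $\gamma=1/2$, for which \eqref{smp} fails.
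\end{proof}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proofs of the results in Section \ref{s:sde}}\label{ss:sde}

\begin{proof}[Proof of Proposition \ref{p:wp}]
Fix a control $\alpha$. For $Z\in\Ix$, set $A^n_t(Z)=\int_0^t\partial_xb_n(u,Z_u,\alpha_u)\dd u$. With $v(z)=|m|((-\infty,z])$ we have $|b_{2,n}'|\le(v*\rho_n)'$, so
\[
\|A^n(Z)\|_*\le\|I(b_{1,n},Z)\|_*+\|b_3\|_\infty I_T(v*\rho_n,Z).
\]
By Lemma \ref{lem:est},
\begin{equation}\label{expA}
\E\exp\big(p\|A^n(Z)\|_*\big)\le C_p\qquad\text{uniformly in }n,\ \alpha,\ x\text{ and }Z\in\Ix.
\end{equation}
This contains the moment bound for $\Phi^{n,\alpha,x}$.

Write $X^n=X^{n,\alpha}$ and let $Z\in\Ix$ have drift $\mu$. Put $\bar A=\int_0^1A^n(X^n+\lambda(Z-X^n))\dd\lambda$. Then
\[
\mathrm d(Z-X^n)_u=(Z-X^n)_u\dd\bar A_u+\big(\mu_u-b_n(u,Z_u,\alpha_u)\big)\dd u,
\]
and so
\[
Z_t-X^n_t=\int_0^te^{\bar A_t-\bar A_u}\big(\mu_u-b_n(u,Z_u,\alpha_u)\big)\dd u .
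\]
Since $\Ix$ is convex, Jensen's inequality extends \eqref{expA} to $\bar A$. The random variable $R=\int_0^T|\mu_u-b_n(u,Z_u,\alpha_u)|\dd u$ is at most $2\kappa T$. Hence
\begin{equation}\label{res}
\E\|Z-X^n\|_*^2\le\E\big[e^{8\|\bar A\|_*}\big]^{1/2}\,\E[R^4]^{1/2}\le C\,\E[R]^{1/2}.
\end{equation}

Let $\varepsilon_n=N_x(b_{1,n}-b_1)+N_x(b_{2,n}-b_2)$, which tends to $0$. For $Z=X^k$, estimate \eqref{kry} gives $\E R\le C(\varepsilon_k+\varepsilon_n)$. By \eqref{res}, $(X^n)$ is Cauchy and has a u.c.p.\ limit in $\Ix$. This limit solves \eqref{sde}, by Lemma \ref{lem:conv}(a) applied to $b_{1,n}$ and $b_{2,n}$.

If $Z$ is any solution with control $\alpha'$, then $\E R\le C(\varepsilon_n+\|\alpha-\alpha'\|_\infty)$, which gives \eqref{stab}. Taking $\alpha'=\alpha$ shows that every solution is the limit of $X^n$. This proves uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sob}]
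Put $\theta_u=b_3(u,\alpha_u)$. Let $K^{n,z},V^{n,z}$ be the processes $K^{m,n},K^{|m|,n}$ of Lemma \ref{lem:conv} for $Z^n=X^{n,\alpha,z}$, and let $K^z,V^z$ be their limits. For each $z$,
\[
\big(I(b_{1,n},X^{n,z}),K^{n,z},V^{n,z}\big)\longrightarrow\big(I(b_1,X^z),K^z,V^z\big)\qquad\text{u.c.p.}
\]
Since $|\log\Phi^z_{0,t}|\le\|I(b_1,X^z)\|_*+\|b_3\|_\infty V^z_T$, the moment bound follows from Lemma \ref{lem:est} and Fatou's lemma.

The triples are Cauchy in $\PP\otimes\mathrm dz$-measure on $\Omega\times[x,y]$. We may therefore take their limits jointly measurable, and pass to a subsequence that converges uniformly in time for a.e.\ $(\omega,z)$. Fix $\omega$ outside a null set. Then $\ell(z)=\inf_{n,u}\Phi^{n,z}_u$ is positive for a.e.\ $z$. As $\ell(z)\le\partial_zX^{n,z}_u$, a change of variables gives
\[
\int_x^y\ell(z)\,(|m|*\rho_n)(X^{n,z}_u)\dd z\le|m|(\R).
\]
Hence, for Borel $\psi\ge0$,
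\begin{equation}\label{avg}
\int_x^y\ell(z)\int_0^T\psi_u\dd V^{n,z}_u\dd z\le|m|(\R)\int_0^T\psi_u\dd u .
\end{equation}
By Fatou's lemma, \eqref{avg} holds with $V^z$ in place of $V^{n,z}$ when $\psi$ is continuous. Being an inequality between measures on $[0,T]$, it then holds for all Borel $\psi\ge0$.

For continuous $\chi$ we have $\int_0^t\chi\dd K^{n,z}\to\int_0^t\chi\dd K^z$ for a.e.\ $z$. Choose $\chi$ close to $\theta(\omega)$ in $L^1(\mathrm du)$, and use both forms of \eqref{avg} with $\psi=|\theta-\chi|$. This shows that $\int_0^t\theta\dd K^{n,z}\to\int_0^t\theta\dd K^z$ in $\mathrm dz$-measure. By \eqref{phi2}, $\Phi^{n,z}_t\to\Phi^z_{0,t}$ in $\PP\otimes\mathrm dz$-measure, and hence in $L^1$ by the moment bounds. Letting $n\to\infty$ in $X^{n,y}_t-X^{n,x}_t=\int_x^y\Phi^{n,z}_t\dd z$ gives \eqref{ftc}. The last assertion follows from the moment bound and $|X^x_t|\le|x|+\kappa T+|W_t|$.
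\end{proof}

\begin{proof}[Proof of Proposition \ref{p:weak}]
Write $X^n=X^{n,\alpha^n}$, $\Phi^n=\Phi^{n,\alpha^n}$, $X=X^\alpha$ and $\theta_u=b_3(u,\alpha_u)$. By \eqref{stab}, Lemma \ref{lem:conv} applies to $X^n\to X$.

\emph{Step 1: reduction to the singular part.} Decompose $m=m_0+\nu$, where $m_0$ is absolutely continuous and $\nu$ is carried by a Borel set $\mathcal N$ of Lebesgue measure zero. Abbreviate $K^{\nu,n},K^{|\nu|,n},K^\nu,K^{|\nu|}$ to $K^n,V^n,K,V$, and set
\[
\Psi^n_t=\exp\int_0^t\theta_u\dd K^n_u .
\]
Replacing $b_3(u,\alpha^n_u)$ by $\theta_u$ changes $\log\Phi^n$ by at most $C\|\alpha^n-\alpha\|_\infty K^{|m|,n}_T$, which tends to $0$ in probability. By Lemma \ref{lem:conv}(a) and (b)(3),
\[
\Phi^n/\Psi^n\longrightarrow\Xi:=\exp\Big(I(b_1,X)+\int_0^\cdot\theta\dd K^{m_0}\Big)\qquad\text{u.c.p.}
\]
By Lemma \ref{lem:est}, the suprema of $\Phi^n$, $\Psi^n$ and $1/\Psi^n$ are bounded in every $L^p$. So $\Phi^n/\Psi^n\to\Xi$ strongly in $\HH$. Along a subsequence $\Psi^n$ has a weak limit $\Psi$ in $\HH$, and then $\Phi^n\rightharpoonup\Xi\Psi$.

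Since $\mathrm dK^{m_0}\ll\mathrm du$, the process $\Xi$ does not depend on the representative. It remains to find $\alpha^*$ with
\begin{equation}\label{goal}
\Psi_t=\exp\int_0^tb_3(u,\alpha^*_u)\dd K_u .
\end{equation}
If $\nu=0$, this holds with $\alpha^*=\alpha$. The same is true if $\theta$ has one-sided limits, by Lemma \ref{lem:conv}(b)(1).

\emph{Step 2: an inequality that survives weak limits.} Let $S_u=\lceil\sup_{s\le u}|\alpha_s|\rceil$. This process is progressive, because the filtration is complete, and almost all its paths are step functions. Define bounded progressive processes $c$ and $r$ by
\[
[c_u-r_u,\,c_u+r_u]=b_3\big(u,\A\cap[-S_u,S_u]\big).
\]
Then $|\theta-c|\le r$. On each of the finitely many intervals where $S$ is constant, $c$ and $r$ agree with members of a fixed countable family of deterministic Borel functions. By Lemma \ref{lem:conv}(b)(2), along a further subsequence we have, almost surely and uniformly in time,
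\begin{equation}\label{three}
V^n\to V,\qquad\int_0^\cdot c\dd K^n\to\int_0^\cdot c\dd K,\qquad\int_0^\cdot r\dd V^n\to\int_0^\cdot r\dd V .
\end{equation}

Fix $\omega$ for which \eqref{three} holds. Since $|\mathrm d\log\Psi^n|\le\|b_3\|_\infty\dd V^n$, the paths $\Psi^n$ are equicontinuous, bounded away from $0$ and $\infty$, and of uniformly bounded variation. From $\mathrm d\Psi^n=\Psi^n\theta\dd K^n$ we get $|\mathrm d\Psi^n-\Psi^nc\dd K^n|\le\Psi^nr\dd V^n$. Integration by parts and \eqref{three} allow us to replace $K^n,V^n$ by $K,V$:
\begin{equation}\label{convex}
\Big|\Psi^n_t-\Psi^n_s-\int_s^t\Psi^nc\dd K\Big|\le\int_s^t\Psi^nr\dd V+o(1),\qquad\text{uniformly in }s\le t.
\end{equation}

By Mazur's lemma, there are convex combinations $\bar\Psi^n$ of $\Psi^n,\Psi^{n+1},\dots$, with deterministic coefficients, that converge to $\Psi$ in $\HH$ and, along a subsequence, almost everywhere. They inherit the equicontinuity, the bounds and \eqref{convex}. Therefore they converge uniformly for a.e.\ $\omega$. We may thus take $\Psi$ adapted, continuous and strictly positive, with $\Psi_0=1$ and
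\begin{equation}\label{limit}
|\mathrm d\Psi-\Psi c\dd K|\le\Psi r\dd V .
\end{equation}

\emph{Step 3: the representative.} Since $\mathrm dV=|\mathrm dK|$, inequality \eqref{limit} gives $\mathrm d\Psi=\Psi\vartheta\dd K$ with $|\vartheta-c|\le r$ $\mathrm dV$-a.e. The density $\vartheta$ can be chosen predictable \cite[Proposition I.3.13]{JS}. After truncation, $|\vartheta-c|\le r$ everywhere. Outside the null event $\{S_T=\infty\}$, on which we keep $\alpha$, define
\[
\alpha^*_u=\begin{cases}\alpha_u,&X_u\notin\mathcal N,\\
\min\{a\in\A\cap[-S_u,S_u]:b_3(u,a)=\vartheta_u\},&X_u\in\mathcal N.\end{cases}
\]
The set in the second line is nonempty and compact. Its minimum is progressive: it is at most $q$ exactly when the infimum of $|b_3(u,a)-\vartheta_u|$ over $a\in\A\cap[-S_u,S_u]$, $a\le q$, is zero, and for each value of $S_u$ this infimum can be taken over a countable set.

As $X$ spends zero time in $\mathcal N$ and $\|\alpha^*\|_*\le1+\|\alpha\|_*$, the control $\alpha^*$ is an admissible representative of $\alpha$. Finally, $\mathrm dK$ is carried by $\{u:X_u\in\mathcal N\}$, so \eqref{goal} holds.
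\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{ss:main}
Part (i) is contained in Propositions \ref{p:wp} and \ref{p:sob}. We prove (ii) and (iii) together. Let $\hat\alpha$ be optimal, and put
\[
X=X^{\hat\alpha},\qquad\mathcal U=\{\text{controls }\alpha:\|\alpha-\hat\alpha\|_\infty\le1\},\qquad G=1+\|W\|_*^2+\|\hat\alpha\|_*^2\in L^2(\PP).
\]
The set $\mathcal U$ is convex and complete for the uniform distance, and $\mathcal U\subseteq\mathcal A$ by Proposition \ref{p:wp}. Along any $Z\in\Ix$ and $\alpha\in\mathcal U$, the functions $f,\partial_xf,\partial_af,g,g'$ are bounded by $CG$.

\emph{Step 1: almost optimal controls.} Let $J_n$ be the cost for the drift $b_n$. It is bounded on $\mathcal U$, and Lipschitz by Gronwall's lemma. By \eqref{stab},
\[
\sup_{\alpha\in\mathcal U}|J_n(\alpha)-J(\alpha)|\le C\sup_{\alpha\in\mathcal U}\E\big[G\,\|X^{n,\alpha}-X^\alpha\|_*\big]\le C\varepsilon_n^{1/4}.
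\]
Thus $J_n(\hat\alpha)\le\inf_{\mathcal U}J_n+\delta_n^2$ for some positive $\delta_n\to0$. Ekeland's principle \cite{Eke}, for a continuous function bounded below on a complete metric space, then gives $\alpha^n\in\mathcal U$ with
\begin{equation}\label{eke}
\|\alpha^n-\hat\alpha\|_\infty\le\delta_n,\qquad J_n(\alpha)\ge J_n(\alpha^n)-\delta_n\|\alpha-\alpha^n\|_\infty\quad\text{for all }\alpha\in\mathcal U.
\end{equation}
Write $X^n=X^{n,\alpha^n}$ and $\Phi^n=\Phi^{n,\alpha^n}$. By Proposition \ref{p:weak}, along a subsequence $\Phi^n\rightharpoonup\Phi:=\Phi^{\alpha^*}_{0,\cdot}$ in $\HH$, where $\alpha^*$ is an admissible representative of $\hat\alpha$. In the cases listed in (iii), $\alpha^*=\hat\alpha$.

\emph{Step 2: a linear inequality.} Let $\partial_af^n_t$, $\partial_xf^n_t$ and $\partial_ab^n_t$ denote the derivatives of $f$ and $b_n$ at $(t,X^n_t,\alpha^n_t)$. Set
\[
\Gamma^n_t=\Phi^n_t\,\partial_af^n_t+\partial_ab^n_t\Big(\Phi^n_T\,g'(X^n_T)+\int_t^T\Phi^n_s\,\partial_xf^n_s\dd s\Big),
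\qquad\text{so that}\quad|\Gamma^n_t|\le CG\|\Phi^n\|_* .
\]
Let $\eta$ be bounded and progressive, with $\alpha^n+\epsilon\eta\in\mathcal U$ for small $\epsilon>0$. The pathwise derivative of $X^{n,\alpha^n+\epsilon\eta}_s$ at $\epsilon=0$ is $\int_0^s(\Phi^n_s/\Phi^n_t)\,\partial_ab^n_t\,\eta_t\dd t$. For fixed $n$, the difference quotients are bounded by a constant. Dominated convergence, Fubini's theorem and \eqref{eke} give
\[
\E\int_0^T\frac{\Gamma^n_t}{\Phi^n_t}\,\eta_t\dd t=\frac{\mathrm d}{\mathrm d\epsilon}J_n(\alpha^n+\epsilon\eta)\Big|_{\epsilon=0+}\ge-\delta_n\|\eta\|_\infty .
\]
Fix $\beta\in\mathcal U$ and $k>0$, and choose $\eta_t=(\Phi^n_t\wedge k)(\beta_t-\alpha^n_t)$. Then $\|\eta\|_\infty\le2k$, and $\alpha^n+\epsilon\eta\in\mathcal U$ for $\epsilon\le1/k$. Since $0\le1-(\Phi^n_t\wedge k)/\Phi^n_t\le\Phi^n_t/k$, removing the truncation costs at most $Ck^{-1}\E[G\|\Phi^n\|_*^2]\le C/k$. With $k=\delta_n^{-1/2}$ we obtain
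\begin{equation}\label{lin}
\E\int_0^T\Gamma^n_t\,(\beta_t-\alpha^n_t)\dd t\ge-C\sqrt{\delta_n}.
\end{equation}

\emph{Step 3: passage to the limit.} By Fubini's theorem, the left side of \eqref{lin} is $\langle\Phi^n,\xi^n\rangle_\HH$, where
\begin{align*}
\xi^n_s&=\partial_af^n_s\,(\beta_s-\alpha^n_s)+\partial_xf^n_s\int_0^s\partial_ab^n_t\,(\beta_t-\alpha^n_t)\dd t\qquad(s<T),\\
\xi^n_T&=g'(X^n_T)\int_0^T\partial_ab^n_t\,(\beta_t-\alpha^n_t)\dd t .
\end{align*}
Define $\xi$ and $\Gamma$ in the same way from $(b,X,\hat\alpha,\Phi)$. We know that $\alpha^n\to\hat\alpha$ uniformly, that $X^n\to X$ u.c.p., and, by Lemma \ref{lem:conv}(a), that $b_{2,n}(X^n)\to b_2(X)$ in $L^1(\PP\otimes\mathrm dt)$. Hence $\xi^n\to\xi$ in measure. As $|\xi^n|\le CG$, the convergence is strong in $\HH$. Together with $\Phi^n\rightharpoonup\Phi$, this gives
\[
\E\int_0^T\Gamma_t\,(\beta_t-\hat\alpha_t)\dd t\ge0 .
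\]

Let $Y$ be the continuous version of \eqref{adj} for $\alpha^*$, and let $D_t=\partial_aH(t,X_t,Y_t,\hat\alpha_t)$. Since $\alpha^*=\hat\alpha$ a.e.\ and $\Phi^{\alpha^*}_{t,s}=\Phi_s/\Phi_t$, we have $\E[\Gamma_t\mid\F_t]=\Phi_tD_t$. Therefore
\begin{equation}\label{final}
\E\int_0^T\Phi_tD_t\,(\beta_t-\hat\alpha_t)\dd t\ge0\qquad\text{for all }\beta\in\mathcal U .
\end{equation}
Given any $\beta\in\mathcal A$, apply \eqref{final} to the control
\[
\hat\alpha+\one_{\{D(\beta-\hat\alpha)<0\}}\,\frac{\beta-\hat\alpha}{1+|\beta-\hat\alpha|}\in\mathcal U .
\]
Because $\Phi>0$, the set $\{D(\beta-\hat\alpha)<0\}$ is $\PP\otimes\mathrm dt$-null. This is \eqref{smp} for the representative $\alpha^*$. \qed

\appendix
\section{Proof of Lemma \ref{lem:est}}\label{app}

By \eqref{gir}, it suffices to treat $Z=x+W$, with the $L^2$ norm in place of the first expectation. The process
\[
\widetilde W_r=W_{T-r}-W_T+\int_0^r\frac{W_{T-s}}{T-s}\dd s
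\]
is a Brownian motion in the filtration generated by $(W_{T-r})_{r\le T}$; see \cite{FPS}. Put
\[
M_t=\int_0^th(u,Z_u)\dd W_u,\qquad\widetilde M_r=\int_0^rh(T-s,Z_{T-s})\dd\widetilde W_s .
\]
Suppose first that $h$ is smooth. Apply It\^o's formula to the function $\int_0^zh(u,y)\dd y$ along $(u,Z_u)$ on $[0,t]$, and along $(T-r,Z_{T-r})$ on $[T-t,T]$. When the two identities are added, the boundary terms and the time derivatives cancel, leaving
\begin{equation}\label{fb}
I_t(h,Z)=-M_t-\big(\widetilde M_T-\widetilde M_{T-t}\big)+\int_0^th(u,Z_u)\frac{W_u}{u}\dd u .
\end{equation}
This extends to regular $h$ by mollifying in $(u,z)$, since $h$ and $\partial_zh$ are then approximated boundedly and almost everywhere.

By Doob's inequality, $\|M\|_*$ and $\|\widetilde M\|_*$ have $L^2$ norms at most $CN_x(h)$. By the Minkowski and H\"older inequalities, the supremum of the last term in \eqref{fb} has $L^2$ norm at most
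\[
C\int_0^T\|h(u,Z_u)\|_{L^4(\PP)}\frac{\mathrm du}{\sqrt u}\le CN_x(h).
\]
This proves the first bound.

Both martingales have quadratic variation at most $T\|h\|_\infty^2$. Each of $\|M\|_*$ and $\|\widetilde M\|_*$ therefore exceeds $y$ with probability at most $2\exp(-y^2/(2T\|h\|_\infty^2))$. For the last term in \eqref{fb}, Jensen's inequality for the probability measure $\mathrm du/(2\sqrt{Tu})$ gives
\[
\E\exp\Big(q\int_0^T\frac{|W_u|}{u}\dd u\Big)\le\E\exp\big(2q|W_T|\big)<\infty\qquad(q\ge0).
\]
H\"older's inequality now yields the second bound. \qed

\end{document}
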